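# Extending Noiseless Privacy to Any Number of Sums: Locally Dependent Data and Logarithmic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy protects a user with the randomness of other users' data. We show that, for bounded and locally dependent data, a very small added noise makes this randomness act as Gaussian noise of the same covariance, however many sums are released.

Let $n$ users hold $d$ values in $[0,1]$ each. Assume a dependency graph of bounded degree, both among values and among users. Assume also that the $d$ column sums have covariance at least $\lambda nI$ for a constant $\lambda>0$. Adding Gaussian noise of standard deviation $O(\sqrt{\log n})$ to each sum then gives the privacy of the Gaussian mechanism with standard deviation $\sqrt{\lambda n}$, up to a factor arbitrarily close to one and an inverse-polynomial additive error. The noise does not depend on $d$, and the data need not be smooth or identically distributed. A small constant fraction of users may be compromised, at the cost of a constant factor.

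For binary data the sums can be released exactly if $O(\log(nd))$ further uncompromised users hold independent bits with variances bounded away from zero. Both logarithms are necessary in general. The proof combines Stein's method with a dimension-free inversion of the Stein operator.

**Keywords:** data aggregation, noiseless privacy, composition, Stein's method

## 1 Introduction

Suppose that a utility company publishes the total consumption of $n$ households in each of $d$ time slots. Differential privacy for a whole household requires noise of order $\sqrt d/\epsilon$ in every total. For an adversary who does not know the other households' readings, however, every total already fluctuates by about $\sqrt n$. If these fluctuations were Gaussian, they would protect about $\epsilon^2n$ totals for free.

Bhaskar et al. [4] formalized protection of this kind as *noiseless privacy*. Grining and Klonowski [12] asked for a version that a data owner could apply. It should need only a few moments of the data, tolerate local dependence and compromised users, and combine with added noise. For a single sum they proposed to replace the data by a Gaussian, using the Berry–Esseen theorem or Stein's method.

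This program meets two obstacles. First, a sum can have a nearly Gaussian distribution function and still reveal a record through its fractional part. The general bounds of [12] fail for this reason (Example 1). Second, the number of sums is often large. Even for independent biased bits, the vector of sums is not close in total variation to a Gaussian once $d$ is comparable with $n$. One cannot treat the sums separately either, because noiseless privacy has no general composition theorem and each sum carries information about the others.

We overcome both obstacles. Privacy depends only on how the law of the output responds to a shift. We prove that, after logarithmically small smoothing, this response is Gaussian in every direction and in every dimension.

### 1.1 Results and organization

- **Independent data (Theorem 1).** For independent vectors of norm at most $\Delta$, noise of order $\Delta\sqrt{\log(n/\beta)}$ per coordinate makes essentially the whole covariance of the data count towards privacy. Here $\beta$ is an additive error. No other assumption on the distributions is needed.
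- **Dependent data and compromised users (Theorems 2–4).** The same holds under a dependency graph, with noise that also depends on the degree and on a measure of cancellation between neighbors. Under the assumptions in the abstract, $\Theta(n)$ correlated sums can be released at a constant privacy level with noise $O(\sqrt{\log n})$ each, in place of $\Theta(\sqrt n)$.
- **Exact release (Theorem 5).** For integer data, logarithmically many users with independent nondegenerate bits can replace the noise. The privacy level is still set by the covariance of the large dependent population.
- **Lower bounds (Theorem 6).** In high dimension, no additive noise that works for all such data avoids the logarithm. The logarithmic number of independent users is also necessary.

The bounds are non-asymptotic, with absolute constants that we do not compute. The sums are fixed in advance.

Section 2 describes the model, and Sections 3–6 state the results. Section 7 reviews earlier work and Section 8 concludes. The proofs are in the Appendix.

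## 2 Model

The data is a finite family $(X_a)_{a\in V}$ of random vectors in $\mathbb R^d$, called *entries*, with $|X_a-\mathbb EX_a|\le\Delta$. Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The mechanism releases

$$Y=S+\tau Z,\qquad S=\sum_{a\in V}X_a,$$

where $\tau>0$ and $Z\sim\mathcal N(0,I)$ is independent of the data.

A user may own many entries. A table $(x_{ij})\in[0,1]^{n\times d}$ has entries $x_{ij}e_j$, and $S$ is its vector of column sums. Then $\Delta=1$, although one user can move $S$ by $\sqrt d$. Our noise is calibrated to $\Delta$, whatever the size of the change to be hidden.

### 2.1 Measuring privacy of random data

Let $\Phi$ be the standard normal distribution function. The privacy curve of a Gaussian shifted by $\mu$ standard deviations is [9]

$$\delta_\mu(\epsilon)=\sup_{0<x<1}\big[\Phi(\Phi^{-1}(x)+\mu)-e^\epsilon x\big].$$

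**Definition 1.** Random elements $U,U'$ are *$(\mu,\beta)$-close* if, for all $\epsilon\ge0$ and all measurable $B$,

$$\mathbb P(U\in B)\le e^\epsilon\,\mathbb P(U'\in B)+\delta_\mu(\epsilon)+(1+e^\epsilon)\beta,$$

and the same holds with $U$ and $U'$ exchanged.

In particular, they are $(\epsilon,\delta)$-indistinguishable for $\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\beta)}$ and $\delta=(2+e^\epsilon)\beta$. Closeness is preserved by post-processing and by mixtures. Changing both laws by at most $\beta'$ in total variation adds $\beta'$ to $\beta$.

We condition on the target's entries and compare $Y$ with $Y+v$ for an arbitrary $v$. Choosing $v$ to cancel the target's contribution, and then averaging, gives the add/remove definition of [12].

### 2.2 Adversarial model

The adversary knows the joint law of the data and sees the entries $X_\Gamma$ in a compromised set $\Gamma\subseteq V$.

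**Definition 2.** A graph on $V$ is a *dependency graph* if $X_A$ and $X_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. We write $N(a)$ for the set consisting of $a$ and its neighbors, put $N(A)=\bigcup_{a\in A}N(a)$, and assume $|N(a)|\le D$.

The model of [12] asks only that each single entry be independent of the entries outside its neighborhood. That is too weak. Take independent fair bits $c,b_1,\dots,b_k$ and form the pairs $(b_i,b_i\oplus c)$. Each bit is independent of all other pairs jointly, and the sum has variance $k/2$. Yet the sum equals $k$ whenever $c=1$, so half of the time it hides nothing.

### 2.3 Applications

The table model covers meter readings with finite memory and dependence between nearby households. It also covers allele counts with finite-range linkage and small families. The independent model covers one round of secure aggregation of clipped updates. For Theorem 4, the data owner needs neither the graph nor the distributions, only bounds on the degree, the covariance and the compromised fraction.

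## 3 Bounds for Independent Data

We first show that moments alone cannot justify an exact release.

**Example 1.** Let $X_1,\dots,X_{n-1}$ be fair bits and let $X_n$ be uniform on $\{1/3,2/3\}$, all independent. The sum is an integer exactly when $X_n$ is removed, so no guarantee with $\delta<1$ holds. Theorems 2–5 of [12] give $\delta\to0$ for this data. Their proofs apply a Kolmogorov-distance bound, which controls intervals, to arbitrary Borel sets.

A small amount of noise repairs this in all dimensions. Throughout the paper, $0<\eta\le1$, $0<\beta\le1/4$, and $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let the entries be independent and let $\Sigma=\operatorname{Cov}(Y)$. Suppose that*

$$\tau\ge\frac{C_0\Delta}{\eta}\sqrt{\ln\frac{\|\Sigma\|}{\beta\tau^2}}.$$

*Then, for every $v\in\mathbb R^d$, the vectors $Y$ and $Y+v$ are $((1+\eta)\mu,\beta)$-close, where $\mu=\sqrt{v^\top\Sigma^{-1}v}$.*

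For Gaussian data the exact parameter would be $\mu$. With $n$ entries and $\tau\ge\Delta$, the logarithm is at most $\ln((n+1)/\beta)$. The theorem assumes no relation between $n$ and $d$, and the covariance of the data may be singular.

## 4 Bounds for Locally Dependent Data

Under a dependency graph, the inequality $2|\operatorname{Cov}(U,U')|\le\operatorname{Var}U+\operatorname{Var}U'$ gives

$$\operatorname{Cov}\Big(\sum_{a\in B}X_a\Big)\preceq D\sum_{a\in B}\operatorname{Cov}(X_a)\qquad(B\subseteq V).\tag{1}$$

Neighbors may cancel each other, so the left side can be much smaller than the right. The parameter $K$ below measures this gap. It equals $1$ for independent entries with $D=1$, and for independent groups of $D$ identical entries.

**Theorem 2.** *Let the entries have a dependency graph as in Definition 2. Put $\Sigma=\operatorname{Cov}(Y)$ and $P=\tau^2I+D\sum_a\operatorname{Cov}(X_a)$. Suppose that $P\preceq K\Sigma$ and*

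$$\tau\ge\frac{C_0K^{3/2}D\Delta}{\eta}\sqrt{\ln\frac{\|P\|}{\beta\tau^2}}.\tag{2}$$

*For every $v\ne0$, with $\mu=\sqrt{v^\top\Sigma^{-1}v}$:*

1. *$Y$ and $Y+v$ are $((1+\eta)\mu,\beta)$-close.*
2. *The statistic $v^\top\Sigma^{-1}(Y-\mathbb EY)/\mu$ is within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$.*

The shift by $v$ increases the statistic in part 2 by exactly $\mu$. Thresholding it therefore attains the error probabilities of the Gaussian test up to $\eta$. So $\mu$ is the correct parameter, and no attack does appreciably better than this linear one.

The proof starts from the fact that the derivative of $\mathbb Ef(Y+sv)$ at $s=0$ is the correlation of $f(Y)$ with $\langle v,Z\rangle/\tau$. Stein's method supplies many random variables that are uncorrelated with every function of $Y$. We add logarithmically many of them, each cancelling one more Hermite degree in $Z$. What remains is the linear statistic of part 2 and a small error.

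## 5 Adversary with Compromised Entries

Revealing some entries can destroy the dependency graph of the others, so we cannot simply condition on $X_\Gamma$. Instead we use only the randomness of entries that are not adjacent to $\Gamma$.

Let $T\subseteq V$ be the target's entries. Call $A\subseteq V$ *safe* if $N(A)$ is disjoint from both $\Gamma$ and $N(T)$. Put

$$Y_A=\sum_{a\in A}X_a+\tau Z,\qquad \Sigma_A=\operatorname{Cov}(Y_A),\qquad M=\mathbb E\big[(Y-\mathbb EY)(Y_A-\mathbb EY_A)^\top\big].$$

**Theorem 3.** *Let the entries have a dependency graph as in Definition 2, and let $A$ be safe. Let $P\succeq\tau^2I+D\sum_{a\in N(A)}\operatorname{Cov}(X_a)$ and $K\ge1$ satisfy (2) and*

$$u^\top Pu\le K\min\{u^\top Mu,\;u^\top\Sigma_Au\}\qquad(u\in\mathbb R^d).\tag{3}$$

*Then, conditionally on almost any value of $X_T$ and for every $v\in\mathbb R^d$, the views $(Y,X_\Gamma)$ and $(Y+v,X_\Gamma)$ are $((1+\eta)\mu,\beta)$-close, where*

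$$\mu^2=w^\top\Sigma_Aw,\qquad w=M^{-1}v.$$

For tables this gives a guarantee in terms of three numbers $D$, $\lambda$ and $\gamma$.

**Theorem 4.** *Let a random table in $[0,1]^{n\times d}$ have a dependency graph as in Definition 2. Suppose that the neighborhoods of the entries in any one row together meet at most $D$ rows, and that $\operatorname{Cov}(S)\succeq\lambda nI$ with $\lambda>0$. Let a fixed set of at most $\gamma n$ rows be compromised, and assume*

$$\omega:=\frac D2\sqrt{\frac{\gamma+D/n}{\lambda}}\le\frac12,\qquad \tau\ge\frac{C_0D^{5/2}}{\eta\lambda^{3/2}}\sqrt{\ln\frac{1+Dn}{\beta}}.$$

*Condition on almost any value of a target row. Deleting that row from the sum, or replacing it in the sum by any vector in $[0,1]^d$, gives a view that is $(\mu_*,\beta)$-close to the original one, where*

$$\mu_*=(1+\eta)\,\frac{1+\omega}{1-\omega}\,\sqrt{\frac d{\lambda n}}.$$

*If only $k$ coordinates change, $d$ can be replaced by $k$.*

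Thus the privacy loss of a whole row grows as $\sqrt d$, as it does under Gaussian composition, while the noise stays fixed. The loss of a single reading does not grow with $d$.

**Example 2.** The tolerated fraction $\gamma\approx\lambda/D^2$ is optimal up to a factor of about four. Take $\gamma n$ independent groups of $D$ users, with $\gamma D<1$. Let each group share one row of independent fair bits, and let all other rows be constant. Then $\lambda=\gamma D^2/4$. Compromising one user in each group leaves no uncertainty in the data.

## 6 How Much Noise Adversarial Uncertainty Needs

For integer data, a few users can supply the smoothing themselves. In the next theorem nothing is added by the mechanism. The vector $B$ is the contribution of additional users, and $\tau$ is only a parameter of the analysis.

**Theorem 5.** *Assume the hypotheses of Theorem 3 with $\tau\ge1$, and let all entries lie in $\mathbb Z^d$. Let $B$ be independent of these entries and have independent coordinates. Suppose that each $B_j$ is a sum of independent bits and that*

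$$\operatorname{Var}(B_j)\ge C_0\big(\tau^2+\ln(d/\beta)\big).$$

*Then, conditionally on almost any value of $X_T$ and for every $v\in\mathbb Z^d$, the views $(S+B,X_\Gamma)$ and $(S+B+v,X_\Gamma)$ are $((1+\eta)\mu,2\beta)$-close, with $\mu$ as in Theorem 3.*

Consider a binary table as in Theorem 4, with $D,\lambda,\eta$ fixed. It suffices to have $O(\log(nd/\beta))$ further uncompromised users whose bits are independent and have means in $[1/4,3/4]$. All $d$ **exact** counts then have privacy parameters $(\mu_*,2\beta)$ against deletion of a row or its replacement by another binary row.

The next theorem shows that neither logarithm can be removed.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $d$ and all positive integers $k,D$.*

1. *Let $\xi$ be any noise vector with $\mathbb E|\xi|^2\le cD^2d\ln d$. There is data independent of $\xi$, with neighborhoods of size $D$, with $\Delta=K=1$ and with $\operatorname{Cov}(S)=\frac{kD^2}4I$, and there is $v$ with $|v|=D\sqrt d/2$, such that $S+\xi$ and $S+\xi+v$ have total variation distance at least $0.9$. If $D=1$ and $\xi$ is spherically symmetric, the data can be a $k\times d$ table of fair bits and $v=(\frac12,\dots,\frac12)$.*
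2. *Consider $k$ independent pairs of users, each pair sharing a row of independent fair bits, and at most $\frac14\log_2d$ further users with independent Bernoulli$(1/4)$ bits. Adding a row of ones changes the law of the exact counts by at least $0.9$ in total variation.*

Take $k=d^2$ in part 1. Then $\mu\le d^{-1/2}$, and Theorem 2 with $\beta=1/d$ makes the distance $O(d^{-1/2})$ using $\tau=O(D\sqrt{\ln d})$. For this data, a constant factor in the noise separates almost certain detection from almost perfect privacy. For bounded $K$, fixed $\eta$ and polynomially small $\beta$, the order of (2) is therefore optimal in the worst case.

## 7 Previous and Related Work

Privacy from adversarial uncertainty was studied by Duan [10], who treated vector sums through the central limit theorem, and by Bhaskar et al. [4]. General frameworks appear in [3, 16]. Desfontaines et al. [8] study counting queries under partial knowledge. We take from Grining and Klonowski [12] the combination of local dependence, compromised users and added noise, as well as the idea of using Stein's method for privacy.

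In high dimension, Elkordy et al. [11] bound the mutual information leaked by secure aggregation, under assumptions such as independence of coordinates after whitening. Zhang, Psounis and Avestimehr [23] prove differential privacy when the updates are Gaussian, and ask whether inherent randomness can reduce the added noise. Theorem 1 answers this for one round of arbitrary bounded independent updates. For independent users and attributes, the asymptotic power of the best membership test was found in [21], and Azize and Basu [1] identified the Mahalanobis distance as the parameter for a fixed target. Theorem 2 is non-asymptotic and allows dependence among both users and attributes.

The closest technique is that of Bonis [6]. He bounds the score of a smoothed sum by adding a variable of conditional mean zero and expanding it in Hermite polynomials. This corresponds to keeping only $q_0$ in our construction. Doing so leaves an error of order $|v|/\tau^2$ for tables, which calls for noise $n^{1/4}$. The recursion (7) is what reduces the noise to $\sqrt{\log n}$.

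Fisher information in the central limit theorem was bounded by Johnson and Barron [15], and in a dimension-free form by Maitre [17]. These bounds need independent summands with a Poincaré inequality, which excludes discrete data. Bobkov and Marsiglietti [5] study smoothed sums in fixed dimension.

Several other ingredients have known origins:

- Coloring a dependency graph to obtain concentration follows Janson [14].
- Gradient bounds in terms of the Gaussian isoperimetric function go back to Bakry and Ledoux [2].
- The scale $\sqrt{\log}$ is that of the smoothing parameter of a lattice [18].
- The kernel in Lemma 6 is inspired by Peikert's randomized rounding [19].
- A random direction is also used in [22] to compare arbitrary noise with Gaussian noise.

## 8 Conclusions and Further Work

For bounded, locally dependent data without strong cancellation, the covariance determines the privacy of any number of sums once a logarithmic amount of smoothing is present. The smoothing can come from the mechanism or, for integer data, from a few independent users.

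Three questions remain open:

- What is the best dependence on $K$ and $\eta$, and how small can $C_0$ be?
- Is the term $\ln(1/\beta)$ in (2) needed when $\beta$ is superpolynomially small?
- Do the bounds extend to adaptively chosen sums of dependent data?

## References

[1] A. Azize, D. Basu. Some targets are harder to identify than others. AISTATS 2025.

[2] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[3] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy. FOCS 2013.

[4] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

[5] S. Bobkov, A. Marsiglietti. Entropic CLT for smoothed convolutions and associated entropy bounds. arXiv:1903.03666.

[6] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615.

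[7] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[8] D. Desfontaines, E. Mohammadi, E. Krahmer, D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650.

[9] J. Dong, A. Roth, W. Su. Gaussian differential privacy. arXiv:1905.02383.

[10] Y. Duan. Privacy without noise. CIKM 2009.

[11] A. Elkordy, J. Zhang, Y. Ezzeldin, K. Psounis, S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304.

[12] K. Grining, M. Klonowski. Towards extending noiseless privacy: dependent data and more practical approach. AsiaCCS 2017; arXiv:1605.07956.

[13] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[14] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 2004.

[15] O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.

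[16] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.

[17] T. Maitre. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618.

[18] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[19] C. Peikert. An efficient and parallel Gaussian sampler for lattices. CRYPTO 2010.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[21] S. Sankararaman, G. Obozinski, M. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.

[22] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

[23] J. Zhang, K. Psounis, S. Avestimehr. Differentially private federated learning without noise addition: when is it possible? arXiv:2405.04551.

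## Appendix A: Technical Proofs

The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $\mathbb E[U;E]=\mathbb E[U\mathbf 1_E]$ and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$.

### A.1 Tools

For tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Hilbert–Schmidt product and norm. Matrices act on the first index, and $x\cdot q$ denotes contraction of the first index of $q$ with the vector $x$. Let $\varphi$ be the density of $Z$. For a tensor $F$ of order $m$, put

$$H[F]=\langle F,\nabla^m\varphi(Z)\rangle/\varphi(Z).$$

Thus $H[F]=F$ for scalars and $H[v]=-\langle v,Z\rangle$ for vectors.

**Fact 1** (Hermite orthogonality and hypercontractivity [13]). *For deterministic $F$ of order $m$ and $s\ge2$,*

$$\|H[F]\|_s\le(s-1)^{m/2}\sqrt{m!}\,|F|.$$

Consequently, for $m\ge1$, $\ell\ge0$ and every event $E$,

$$\mathbb E\big[|H[F]|;E\big]\le\big(e^2(m+\ell)\big)^{m/2}\,|F|\,\big(\mathbb P(E)+e^{-\ell}\big).\tag{4}$$

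To see this, use Hölder's inequality with $s=2+\ell/m$. Fact 1 gives $\|H[F]\|_s\le(m+\ell)^{m/2}|F|$, and $x^{1-1/s}\le e^{\ell/s}\max(x,e^{-\ell})\le e^m(x+e^{-\ell})$.

**Fact 2** (Pinelis [20]). *If $F_i$ are independent centered vectors in a Hilbert space with $|F_i|\le b$, then for $p\ge2$,*

$$\Big\|\sum_iF_i\Big\|_p\le C\Big(\sqrt{p\textstyle\sum_i\mathbb E|F_i|^2}+pb\Big).$$

**Fact 3.** *The Gaussian isoperimetric function $J(x)=\Phi'(\Phi^{-1}(x))$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $J''=-1/J$. For $0<x\le1/2$,*

$$J(x)\ge x/2\qquad\text{and}\qquad x\sqrt{\max\{2,\ln(1/x)\}}\le CJ(x).$$

The two inequalities follow from concavity and from $J(x)\sim x\sqrt{2\ln(1/x)}$ as $x\to0$.

### A.2 Proof of Theorem 3

Center the entries and rescale so that $\tau=1$. This does not change $\mu$, and now $P\succeq I$. By (3), $M$ is invertible. We may assume $v\ne0$.

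We work conditionally on $X_T$. Since $A$ is safe, two properties hold for almost every value of $X_T$:

- The law of $X_{N(A)}$ is unchanged.
- Each $X_a$ with $a\in A$ remains independent of $(X_b)_{b\notin N(a)}$.

These are all that we use about the conditional law, so the exceptional set does not depend on $v$.

For a tensor $q$, write $|q|_P=|P^{1/2}q|$, so that $|q|\le|q|_P$. Set

$$R=D\Delta,\quad\theta=KR,\quad L=\Big\lceil2\ln\frac{\|P\|}\beta\Big\rceil,\quad\zeta=e\theta\sqrt{2L},\quad\alpha=|w|_P.$$

By (3), $\alpha\le\sqrt K\mu$. Hence (2) gives, for large $C_0$,

$$\zeta\le\tfrac12,\qquad R\sqrt L\le1,\qquad\alpha\zeta\le C\eta\mu/C_0.\tag{5}$$

Let $U_a=\sum_{b\in N(a)}X_b$, so that $|U_a|\le R$. For a deterministic tensor $q$ of order $j+1$ and $r\ge0$, define a random tensor of order $j+r$ by

$$G_r(q)=\frac1{r!}\sum_{a\in A}U_a^{\otimes r}\otimes(X_a\cdot q).$$

Since $M=I+\sum_{a\in A}\mathbb E[U_aX_a^\top]$, we have

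$$\mathbb EG_0(q)=0,\qquad\mathbb EG_1(q)=(M-I)q.\tag{6}$$

**Lemma 1.** *The variable $\Xi(q)=\sum_{r\ge0}H[G_r(q)]$ satisfies $\mathbb E[\Xi(q)f(Y,X_\Gamma)]=0$ for every bounded measurable $f$.*

*Proof.* The function $\varphi$ is entire, so Taylor's formula gives

$$\Xi(q)=\sum_{a\in A}\frac{\langle X_a\cdot q,\nabla^j\varphi(Z+U_a)\rangle}{\varphi(Z)}.$$

This variable is integrable. Integrate over $Z$ first and substitute $z=Z+U_a$. The contribution of $a$ to the expectation becomes

$$\int\mathbb E\big[\langle X_a\cdot q,\nabla^j\varphi(z)\rangle\,f(S-U_a+z,X_\Gamma)\big]\,dz.$$

It vanishes because $X_a$ is centered and independent of $(S-U_a,X_\Gamma)$. ∎

The next lemma is the reason that the dimension never appears.

**Lemma 2.**

(a) *For $r\ge1$ and every deterministic tensor $F$ of order $j+r$,*

$$|\langle F,\mathbb EG_r(q)\rangle|\le\frac{R^{r-1}}{r!}\,|F|_P\,|q|_P.$$

(b) *For $r\ge0$ and $2\le p\le L$,*

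$$\|G_r(q)-\mathbb EG_r(q)\|_p\le C\sqrt p\,\frac{(r+1)^2}{r!}\,R^r|q|_P.$$

*Proof.* (a) The assumption on $P$ gives

$$\sum_{a\in A}\mathbb E|X_a\cdot q|^2\le\frac{|q|_P^2}D,\qquad\sum_{a\in A}\mathbb E|U_a\cdot F|^2\le D^2\sum_{b\in N(A)}\mathbb E|X_b\cdot F|^2\le D|F|_P^2.$$

Also,

$$|\langle F,U_a^{\otimes r}\otimes(X_a\cdot q)\rangle|\le R^{r-1}\,|U_a\cdot F|\,|X_a\cdot q|.$$

Sum over $a$, take expectations and apply Cauchy–Schwarz.

(b) Expand $r!\,(G_r(q)-\mathbb EG_r(q))=\sum_tF_t$ over tuples $t=(a,b_1,\dots,b_r)$ with $a\in A$ and $b_i\in N(a)$. Here $F_t$ is $X_{b_1}\otimes\dots\otimes X_{b_r}\otimes(X_a\cdot q)$ minus its mean. Then

$$|F_t|\le2\Delta^{r+1}|q|_P,\qquad\sum_t\mathbb E|F_t|^2\le D^{r-1}\Delta^{2r}|q|_P^2.$$

Say that two tuples conflict if a vertex of one equals or is adjacent to a vertex of the other. At most $(r+1)D$ vertices lie in the neighborhoods of a given tuple. Each vertex occupies a given position in at most $D^r$ tuples. So a tuple conflicts with at most $\chi=(r+1)^2D^{r+1}$ tuples, itself included.

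Color the tuples greedily with $\chi$ colors so that conflicting tuples get different colors. Within a color class, the $F_t$ are mutually independent. Apply Fact 2 to each class, and add the bounds using Cauchy–Schwarz:

$$\Big\|\sum_tF_t\Big\|_p\le C\Big(\sqrt{p\chi D^{r-1}}\,\Delta^r+p\chi\Delta^{r+1}\Big)|q|_P=C\Big(\sqrt p\,(r+1)R^r+p(r+1)^2R^{r+1}\Big)|q|_P.$$

Finally, $R\sqrt p\le1$ by (5). ∎

We now invert the mean of the Stein operator, one degree at a time. Define tensors $q_j$ of order $j+1$ by

$$q_0=w,\qquad Mq_j=-\sum_{r=2}^{j+1}\mathbb EG_r(q_{j+1-r})\quad(1\le j<L).\tag{7}$$

**Lemma 3.** *For $0\le j<L$, we have $|q_j|_P\le\alpha\theta^j$.*

*Proof.* The case $j=0$ is the definition of $\alpha$. By (3), $|q_j|_P^2\le K\langle q_j,Mq_j\rangle$. Apply Lemma 2(a) with $F=q_j$, and use induction:

$$|q_j|_P\le K\sum_{r=2}^{j+1}\frac{R^{r-1}}{r!}\,\alpha\theta^{j+1-r}\le\alpha\theta^j\sum_{r\ge2}\frac{K^{2-r}}{r!}\le\alpha\theta^j.\qquad∎$$

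Put $W=\langle w,Y_A\rangle/\mu$, which has mean zero and variance one, and

$$\mathcal R=\langle v,Z\rangle+\sum_{j<L}\Xi(q_j)-\mu W.$$

Lemma 1 gives $\mathbb E\mathcal R=0$. Differentiating the Gaussian density and using Lemma 1 again, we obtain, for every bounded measurable $f$,

$$\frac d{ds}\mathbb Ef(Y+sv,X_\Gamma)=\mathbb E\big[\langle v,Z\rangle f(Y+sv,X_\Gamma)\big]=\mathbb E\big[(\mu W+\mathcal R)f(Y+sv,X_\Gamma)\big].\tag{8}$$

Let $\eta_1=\eta/6$.

**Lemma 4.** *Every event $E$ of probability $x$ satisfies $|\mathbb E[\mathcal R;E]|\le\eta_1\mu\,(J(x)+\beta)$.*

*Proof.* Write $G_{j,r}=G_r(q_j)$ and $G^\circ_{j,r}=G_{j,r}-\mathbb EG_{j,r}$. In all sums below, $0\le j<L$ and $r\ge0$. By (6) and (7),

$$\sum_{j+r=m}\mathbb EG_{j,r}=\begin{cases}v-w,&m=1,\\-q_{m-1},&2\le m\le L.\end{cases}$$

Moreover, $\langle v,Z\rangle+G_{0,0}+H[v-w]=\mu W$. Therefore

$$\mathcal R=-\sum_{m=2}^LH[q_{m-1}]+\sum_{1\le j+r\le L}H[G^\circ_{j,r}]+\sum_{j+r>L}H[G_{j,r}].\tag{9}$$

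Since $\mathbb E\mathcal R=0$ and $J$ is symmetric, we may assume $x\le1/2$. Put

$$y=\max(x,e^{-L}),\qquad p=\max\{2,\ln(1/y)\}.$$

Then $2\le p\le L$ and $e^{-p}\le y$. Hölder's inequality gives $\mathbb E[|U|;E]\le ey\|U\|_p$ for any $U$. We bound the three sums in (9) separately.

*First sum.* Use (4) with $\ell=p$, Lemma 3, and $m+p\le\min(mp,2L)$:

$$\mathbb E\big[|H[q_{m-1}]|;E\big]\le2y\,\big(e^2(m+p)\big)^{m/2}\alpha\theta^{m-1}\le2e\,\alpha y\sqrt{mp}\;\zeta^{m-1}.$$

The total over $m\ge2$ is at most $C\alpha\zeta y\sqrt p$.

*Second sum.* Let $m=j+r$. Condition on the data and apply (4) to $Z$ with $\ell=L$. Then average over the data and use Lemmas 2(b) and 3, together with $R\le\theta$:

$$\mathbb E\big[|H[G^\circ_{j,r}]|;E\big]\le(2e^2L)^{m/2}\,\mathbb E\big[|G^\circ_{j,r}|(\mathbf 1_E+e^{-L})\big]\le C\alpha y\sqrt p\;\zeta^{j+r}\frac{(r+1)^2}{r!}.$$

The total over $j+r\ge1$ is again at most $C\alpha\zeta y\sqrt p$.

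*Third sum.* Here $m=j+r>L$, so $r\ge2$. Since $|F|_P\le\|P\|^{1/2}|F|$, Lemmas 2 and 3 give

$$\|G_{j,r}\|_2\le C\|P\|^{1/2}\alpha\theta^{m-1}\frac{(r+1)^2}{r!}.$$

Also $m!\le2^mj!\,r!\le2(2L)^{m-1}r!$. By Fact 1 with $s=2$, applied conditionally on the data,

$$\mathbb E|H[G_{j,r}]|\le C\|P\|^{1/2}\alpha\,(\zeta/e)^{m-1}\frac{(r+1)^2}{\sqrt{r!}}.$$

The total over $r$ and $m>L$ is at most $C\|P\|^{1/2}\alpha\zeta e^{-L}\le C\alpha\zeta\beta$.

If $y=x$, then $y\sqrt p\le CJ(x)$ by Fact 3. Otherwise $y\sqrt p=e^{-L}\sqrt L\le e^{-L/2}\le\beta$. Hence

$$\mathbb E[|\mathcal R|;E]\le C\alpha\zeta\,(J(x)+\beta),$$

and (5) completes the proof when $C_0$ is large. ∎

The same identity also controls the main term, with the sharp constant.

**Lemma 5.** *Every event $E$ of probability $x$ satisfies $\mathbb E[W;E]\le(1+\eta_1)J(x)+\eta_1\beta$.*

*Proof.* The variable $W$ has an independent Gaussian summand, so it has a smooth positive density $\psi$. Define $t_x$ by $\mathbb P(W>t_x)=x$, and put $h(x)=\mathbb E[W;W>t_x]$. Then $\mathbb E[W;E]\le h(x)$. The function $h$ is continuous on $[0,1]$ and vanishes at both ends. Inside the interval, $h'(x)=t_x$ and $h''(x)=-1/\psi(t_x)$.

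Apply (8) and Lemma 4 to the subfamily $(X_a)_{a\in A}$, with no target, no compromised entries and the shift $\Sigma_Aw$. For this subfamily, both matrices on the right of (3) equal $\Sigma_A$. The hypotheses therefore hold with the same $P$ and $K$, and $w,\mu,W$ are unchanged. Taking $f(u)=\mathbf 1\{\langle w,u\rangle>\mu t_x\}$ and $s=0$, and dividing by $\mu$, gives

$$\psi(t_x)\ge h(x)-\eta_1(J(x)+\beta).\tag{10}$$

Suppose that the maximum of $h-(1+\eta_1)J$ exceeds $\eta_1\beta$. It is attained at an interior point $x$, where (10) gives $\psi(t_x)>J(x)$. The second derivative at that point is

$$-\frac1{\psi(t_x)}+\frac{1+\eta_1}{J(x)}>0,$$

which is impossible at a maximum. ∎

To finish the proof of Theorem 3, fix a measurable set $B$ and put $g(s)=\mathbb P((Y+sv,X_\Gamma)\in B)$. By (8) and Lemmas 4 and 5,

$$g'\le\mu\big[(1+2\eta_1)J(g)+2\eta_1\beta\big].$$

When $\beta\le g\le1-\beta$, Fact 3 gives $\beta\le2J(g)$, and hence $g'\le(1+\eta)\mu J(g)$.

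Let $\bar g$ be $g$ clipped to $[\beta,1-\beta]$. The function $\Phi^{-1}\circ\bar g$ is Lipschitz on $[0,1]$, and its derivative is at most $(1+\eta)\mu$ almost everywhere. Therefore

$$g(1)\le\Phi\big(\Phi^{-1}(\bar g(0))+(1+\eta)\mu\big)+\beta\le e^\epsilon\big(g(0)+\beta\big)+\delta_{(1+\eta)\mu}(\epsilon)+\beta.$$

For the reverse inequality, use the shift $-v$ and translate $B$. ∎

### A.3 Proofs of Theorems 1 and 2

Take $T=\Gamma=\emptyset$ and $A=V$ in Theorem 3. Then $M=\Sigma_A=\Sigma$, which gives part 1 of Theorem 2. The case $D=K=1$ is Theorem 1.

For part 2, fix $t$. Stein's equation

$$f'(u)-uf(u)=\mathbf 1\{u\le t\}-\Phi(t)$$

has a Lipschitz solution with $0\le f\le1$ [7, Lemma 2.3]. Applying (8) to $f(W)$ gives

$$\mu\big(\mathbb P(W\le t)-\Phi(t)\big)=\mathbb E[\mathcal Rf(W)]=\int_0^1\mathbb E[\mathcal R;f(W)>u]\,du.$$

By Lemma 4, the right side is at most $\eta\mu$ in absolute value. ∎

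### A.4 Proof of Theorem 4

Call two rows adjacent if an edge joins their entries. Discard all rows within distance one of a compromised row or within distance two of the target. At most $\gamma nD+D^2$ rows are discarded. The set $A$ of entries in the remaining rows is safe.

Let $\Sigma=\operatorname{Cov}(Y)$. Each value has variance at most $1/4$, so (1) gives

$$\operatorname{Cov}(Y-Y_A)\preceq\tfrac D4(\gamma nD+D^2)I=\omega^2\lambda nI\preceq\omega^2\Sigma.$$

By Cauchy–Schwarz and the triangle inequality in $L^2$,

$$u^\top Mu\ge(1-\omega)u^\top\Sigma u,\qquad(1-\omega)^2\Sigma\preceq\Sigma_A\preceq(1+\omega)^2\Sigma.$$

Take $P=(\tau^2+Dn/4)I$. By (1), $\lambda\le D/4$, and so $P\preceq\frac D{4\lambda}\Sigma$. Since $\omega\le1/2$, condition (3) holds with $K=D/\lambda$. The assumed bound on $\tau$ gives $\tau\ge1$ and $\|P\|/\tau^2\le1+Dn$, so it implies (2) with $\Delta=1$.

For $w=M^{-1}v$,

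$$(1-\omega)\,w^\top\Sigma w\le\langle w,v\rangle\le\sqrt{w^\top\Sigma w}\,\sqrt{v^\top\Sigma^{-1}v}.$$

It follows that

$$\mu\le\frac{1+\omega}{1-\omega}\cdot\frac{|v|}{\sqrt{\lambda n}}.$$

Changing $k$ coordinates of a row gives $|v|\le\sqrt k$. Now apply Theorem 3. ∎

### A.5 Proof of Theorem 5

We show that the exact release is almost a post-processing of the noisy one.

**Lemma 6.** *Let $\tau\ge1$ and let $m\ge100\tau^2$ be even and larger than an absolute constant. There is a randomized map $Q:\mathbb R\to\mathbb Z$ with two properties:*

1. *$Q(y+l)$ has the law of $Q(y)+l$ for every $l\in\mathbb Z$.*
2. *$Q(\tau Z_1)$ is within total variation distance $Ce^{-m/12}$ of $\operatorname{Bin}(m,\frac12)-\frac m2$.*

*Proof.* Put

$$F(z)=\cosh^m(z/2)\,e^{-\tau^2z^2/2},\qquad\kappa(x)=\frac1{2\pi}\int_{-\pi}^\pi F(it)e^{-itx}\,dt.$$

The function $\kappa$ is real and even. Both $F(it)$ and its derivative vanish at $\pm\pi$, and $\cos(t/2)\le e^{-t^2/8}$ on $[-\pi,\pi]$. Two integrations by parts therefore give $|\kappa(x)|\le Cm^2/x^2$. Poisson summation and Fourier inversion give

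$$\sum_{j\in\mathbb Z}\kappa(j-y)=1,\qquad\mathbb E\kappa(j-\tau Z_1)=\mathbb P\big(\operatorname{Bin}(m,\tfrac12)-\tfrac m2=j\big).$$

Let $\kappa_\pm$ be the positive and negative parts of $\kappa$. Let $Q(y)$ equal $j$ with probability proportional to $\kappa_+(j-y)$. Property 1 is immediate.

The law of $Q(y)$ differs from $\kappa(\cdot-y)$ by $2\sum_j\kappa_-(j-y)$ in $\ell^1$. The density of $\tau Z_1$ sums to at most $2$ over any translate of $\mathbb Z$. So the distance in property 2 is at most $2\int\kappa_-$, and it remains to bound this integral.

Let $x\ge0$ and $0\le u\le1$. Move the contour to $\operatorname{Re}z=u$. On the two horizontal segments, the integrand is at most $\sinh^m(1/2)e^{\tau^2\pi^2/2}\le e^{-m/2}$ in absolute value. Thus

$$\kappa(x)=\frac{F(u)e^{-ux}}{2\pi}\int_{-\pi}^\pi\frac{F(u+it)}{F(u)}e^{-itx}\,dt+O(e^{-m/2}).\tag{11}$$

From $|\cosh\frac{u+it}2|^2=\cosh^2\frac u2-\sin^2\frac t2$ we get

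$$\Big|\frac{F(u+it)}{F(u)}\Big|\le\exp\Big(-\frac{mt^2}{2\pi^2\cosh^2(1/2)}+\frac{\tau^2t^2}2\Big)\le e^{-mt^2/30}.\tag{12}$$

Let $\Lambda=\ln F$. Then $\Lambda(0)=\Lambda'(0)=0$ and $m/6\le\Lambda''\le m/4$ on $[0,1]$.

If $x\le\Lambda'(1)$, choose $u$ with $\Lambda'(u)=x$. For $|t|\le m^{-2/5}$, the integrand in (11) equals $\exp(-\Lambda''(u)t^2/2+O(m^{-1/5}))$. This range contributes at least $1/(C\sqrt m)$ to the real part. By (12), the remaining range contributes $O(e^{-m^{1/5}/30})$. So the integral has positive real part, and $\kappa_-(x)\le Ce^{-m/2}$.

If $x>\Lambda'(1)$, choose $u=1$. Since $\Lambda(1)-\Lambda'(1)=-\int_0^1s\Lambda''(s)\,ds\le-m/12$,

$$|\kappa(x)|\le e^{-m/12}e^{-(x-\Lambda'(1))}+Ce^{-m/2}.$$

Integrate these two bounds over $|x|\le e^{m/4}$, and use $|\kappa(x)|\le Cm^2/x^2$ outside that range. This gives $\int\kappa_-\le Ce^{-m/12}$. ∎

Now let $m$ be the least even integer above $100\tau^2+C'\ln(d/\beta)$, where $C'$ is a large absolute constant. For large $C_0$, we have $\operatorname{Var}(B_j)\ge m$.

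A bit of mean $p$ can be generated by tossing a fair coin with probability $2\min(p,1-p)\ge2p(1-p)$, and returning a constant otherwise. The expected number of fair coins in $B_j$ is therefore at least $2m$. By the Chernoff bound, at least $m$ are tossed except with probability $e^{-m/4}$. So $B_j$ is within total variation distance $e^{-m/4}$ of $\operatorname{Bin}(m,\frac12)-\frac m2+B_j'$, for some independent integer variable $B'_j$.

Apply $Q$ independently to the coordinates of $Y$, and then add an independent $B'$. Since $S\in\mathbb Z^d$, the result is distributed as $S+\tilde B$ jointly with the entries, where $\tilde B$ is independent of them. The law of $\tilde B$ is within

$$d\,(Ce^{-m/12}+e^{-m/4})\le\beta$$

of that of $B$. The same procedure sends $Y+v$ to $S+\tilde B+v$. Theorem 3 and the remarks after Definition 1 complete the proof. ∎

### A.6 Proof of Theorem 6

*Part 1.* Let $O$ be an orthogonal matrix. For each $i\le k$ and $j\le d$, take $D$ copies of $b_{ij}Oe_j$, where the $b_{ij}$ are independent fair bits. The dependency graph consists of $D$-cliques, $\operatorname{Cov}(S)=\frac{kD^2}4I$, and $K=1$. Put

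$$v=\tfrac D2\,O(1,\dots,1)^\top,\qquad f(y)=\sum_{j=1}^d\cos\big(2\pi(O^\top y)_j/D\big).$$

Then $f(S+\xi)=f(\xi)$ and $f(S+\xi+v)=-f(\xi)$. It suffices to find $O$ with $\mathbb P(f(\xi)>0)\ge0.95$.

Let $c=1/(800\pi^2)$ and $r=|\xi|/(D\sqrt d)$. By Markov's inequality, $r^2\le\ln d/(8\pi^2)$ with probability at least $0.99$. Fix such a value of $\xi$ and choose $O$ from Haar measure. Then $O^\top\xi/D$ has the law of $r\sqrt d\,Z/|Z|$.

The sum $\sum_j\cos(2\pi rZ_j)$ has mean $de^{-2\pi^2r^2}\ge d^{3/4}$ and variance at most $d$. Replacing $Z$ by $\sqrt d\,Z/|Z|$ changes it by at most $2\pi r\sqrt d\,\big||Z|-\sqrt d\big|$, and

$$\mathbb E(|Z|-\sqrt d)^2\le\mathbb E(|Z|^2-d)^2/d=2.$$

By Chebyshev's inequality, $f(\xi)\le0$ with probability at most $C\ln d/\sqrt d$. Averaging over $\xi$ shows that a suitable $O$ exists for large $d$. If $\xi$ is spherically symmetric, the probability does not depend on $O$, so we may take $O=I$.

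*Part 2.* Let $f(y)=\sum_j(-1)^{y_j}$. The pairs contribute even numbers to every count. If there are $m\le\frac14\log_2d$ further users, the value of $f$ on the counts has mean $d2^{-m}\ge d^{3/4}$ and variance at most $d$. It is therefore positive with probability at least $1-d^{-1/2}$. Adding a row of ones reverses its sign. ∎
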